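# A sharp threshold for reconstructing the parent of correlated multi-graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study *parent reconstruction* from many unlabeled sparse graphs. A latent parent $G_0\sim\mathcal G(n,p)$, with $p=n^{-\alpha+o(1)}$ and $\alpha\in(0,1)$, generates $m$ layers. Each layer keeps every parent edge with probability $s$ and is then randomly relabeled. We assume $nps\to\lambda\in(0,\infty)$, so that no two layers are detectably correlated. Let $\lambda_*$ be the densest-subgraph threshold of Ding and Du. For $\lambda>\lambda_*$, we show that recovering the parent exactly, up to isomorphism, takes $\Theta(\log n/s)$ layers. The threshold is sharp at $m=(2-\alpha)\log n/(\kappa s)$, where $\kappa<1$ is the limiting fraction of a layer's edges whose ends both have balanced load above $1/\alpha$. Sharpness is proved when $1/\alpha$ is not an atom of the limiting load distribution, which excludes countably many $\alpha$ for each $\lambda$. For $\lambda<\lambda_*$, recovering even a constant fraction of the parent takes $n^{\Omega(\log n/\log\log n)}$ layers. All results are information-theoretic.

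## 1 Introduction

In the standard model of a multilayer network, the layers are correlated because they are samples of one hidden graph. Correlation detection asks whether that graph exists. This paper asks how many layers it takes to *learn* it. We consider layers of bounded average degree drawn from a much denser parent. A positive fraction of the vertices of each layer are then isolated, so even an observer who knew the parent could not align a layer completely. The question is how much such a layer is worth, compared with a labeled one.

**Models.** Fix $\alpha\in(0,1)$ and $\lambda>0$, and let
$$p=n^{-\alpha+o(1)},\qquad nps\to\lambda. \tag{1}$$
Sample a parent $G_0\sim\mathcal G(n,p)$. Given $G_0$, let $L_1,\dots,L_m$ be independent subgraphs, each retaining the parent edges independently with probability $s$. We observe $G_i=\Pi_i^*L_i$ for $i\in[m]$, where the $\Pi_i^*$ are independent uniform permutations of $[n]$.

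We identify a graph with its edge set, so $|H|$ is its number of edges. We put $M=\binom n2p$ and $q=ps$, and abbreviate "with probability $1-o(1)$" to w.h.p.

**Problem statement.** An estimator $\hat G$ is a possibly randomized function of $G_1,\dots,G_m$. It achieves *exact reconstruction* if $\hat G\cong G_0$ w.h.p. With known permutations this is a coupon collector problem, whose threshold is $ms=(2-\alpha)\log n$. We seek the threshold when the permutations are unknown.

### 1.1 Background and related work

For two layers, Wu, Xu and Yu [17] found the order of the detection threshold. Ding and Du found the sharp thresholds for detection [5] and partial alignment [6] in terms of densest subgraphs. Du [7] determined the optimal fraction of matched vertices, for all but countably many $\alpha$. For a fixed number of layers, alignment was studied by Ameen and Hajek [1] and by Vassaux and Massoulié [16].

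Our starting point is the paper of Ochoa [14]. It detects correlation among $m$ layers through the union of their pairwise intersections, which under the true alignment is a subgraph of the parent. Its condition is met once $nps^2$ is a large enough multiple of $1/m$, which suggests that many weak layers can replace a few strong ones. Under (1) we have $nps^2\to0$, and any fixed number of layers is indistinguishable from independent graphs [2, 5].

The closest work on reconstruction is by McGregor and Sengupta [13]. When all vertices are retained, they recover $\mathcal G(n,1/2)$ from $4\log n/s$ layers provided $s\gg n^{-1/6}\sqrt{\log n}$. Their method aligns every pair of layers exactly. For Gaussian signals under cyclic shifts, Romanov, Bendory and Ordentlich [15] found a transition in sample complexity at the point where a single sample can be aligned with the signal.

Our threshold is expressed through balanced loads. Let each edge of a graph split one unit of mass between its ends, and call the total received by a vertex its *load*. The allocation is *balanced* if no edge gives mass to an end whose load is strictly larger than that of its other end. Balanced allocations exist and all give the same loads. The largest load is the largest edge–vertex ratio of a subgraph [8].

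**Proposition 1.1.** *([3], Theorems 1 and 3; see also [7], Section 2.2.) If $nq\to\lambda$, the empirical distribution of the balanced loads of $\mathcal G(n,q)$ converges weakly in probability to a measure $\mu_\lambda$. The largest load converges in probability to $\varrho(\lambda)=\max\operatorname{supp}\mu_\lambda$.*

**Proposition 1.2.** *([5], Section 2.1.) The function $\varrho$ is continuous, equals $1$ on $(0,1]$, and increases strictly to infinity on $[1,\infty)$.*

### 1.2 Our contribution

Define $\lambda_*=\varrho^{-1}(1/\alpha)$ and
$$\kappa_-=\frac2\lambda\int_{(1/\alpha,\infty)}x\,\mu_\lambda(dx),\qquad \kappa_+=\frac2\lambda\int_{[1/\alpha,\infty)}x\,\mu_\lambda(dx).$$
Then $\kappa_->0$ exactly when $\lambda>\lambda_*$.

**Theorem 1.3.** *Assume (1), and let $c>0$ be a constant.*

*(i) If $c\kappa_->2-\alpha$ and $m\ge c\log n/s$, then some estimator achieves exact reconstruction.*

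*(ii) If $c\kappa_+<2-\alpha$ and $m\le c\log n/s$, then every estimator has $\mathbb P[\hat G\cong G_0]=o(1)$.*

*In particular, if $\lambda>\lambda_*$ and $\mu_\lambda(\{1/\alpha\})=0$, then $\kappa_-=\kappa_+=:\kappa$, and exact reconstruction has a sharp threshold at*
$$m=\frac{(2-\alpha)\log n}{\kappa s}.$$

Thus an unlabeled layer is worth as much as a labeled one from which every edge with an end of load below $1/\alpha$ has been erased. The condition on atoms is the same as in [7]. Below $\lambda_*$, the required number of layers is no longer polynomial.

**Theorem 1.4.** *Assume (1) with $\lambda<\lambda_*$. There is $c>0$ such that, if $m\le n^{c\log n/\log\log n}$, then every estimator with $O(M)$ edges satisfies $\max_\pi|G_0\cap\pi\hat G|=o(M)$ w.h.p.*

## 2 Parent Reconstruction

From now on we write $G=G_0$. In this section $c\kappa_->2-\alpha$. Since extra layers can be ignored, we take $m=\lfloor c\log n/s\rfloor$. Thus $m=\Theta(np\log n)$ and $mn=\Theta(M\log n)$.

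Our estimator is a posterior sample. Draw $(\hat G,\hat\Pi)$ from the conditional law of $(G,\Pi^*)$ given the observations, and put $\hat L_i=\hat\Pi_i^{-1}G_i$. We call $(\hat G,\hat L_1,\dots,\hat L_m)$ the *replica*. The replica and $(G,L_1,\dots,L_m)$ form an exchangeable pair, and
$$\hat L_i=\phi_iL_i\subset\hat G,\qquad\text{where }\phi_i=\hat\Pi_i^{-1}\Pi_i^*.$$

**Theorem 2.1.** *W.h.p. some relabeling of $\hat G$ contains $G$.*

**Lemma 2.2.** *Theorem 2.1 implies Theorem 1.3(i).*

*Proof.* By exchangeability, w.h.p. each of $G$ and $\hat G$ embeds in the other. □

The proof of Theorem 2.1 rests on a rigidity property: a dense subgraph of a layer has essentially one position in the parent. Since the replica has this property too, the maps $\phi_i$ are strongly constrained. We use this first to rule out a replica far from $G$, and then a replica that is near $G$ but misses an edge.

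Call a graph $K$ *$t$-dense* if every $W\subset V(K)$ meets at least $t|W|$ edges of $K$. Let $\mathcal D_t(L)$ be the subgraph of $L$ induced by the vertices of load at least $t$.

**Lemma 2.3.** *(a) $\mathcal D_t(L)$ is $t$-dense and contains every $t$-dense subgraph of $L$. A nonempty set $X$ disjoint from $V(\mathcal D_t(L))$ meets fewer than $t|X|$ edges inside $X\cup V(\mathcal D_t(L))$.*

*(b) Let $K$ be $t$-dense, let $Y\subset K$, and let $0<\tau<t$. There is $W\subset V(K)$ such that $K-Y-W$ is $\tau$-dense, and every union $W'$ of components of $(K-Y)[W]$ meets at least $(t-\tau)|W'|$ edges of $Y$.*

*Proof.* (a) An edge leaving $V(\mathcal D_t(L))$ gives all its mass to its outer end. So the vertices of $\mathcal D_t(L)$ receive mass only from its edges, and the edges counted for $X$ give all their mass to $X$. The statements follow.

(b) Let $W$ maximize $f(W)=\tau|W|-\#\{\text{edges of }K-Y\text{ meeting }W\}$. The inequalities $f(W\cup X)\le f(W)$ say that $K-Y-W$ is $\tau$-dense. Also $f(W)=f(W')+f(W\setminus W')$, so $f(W')\ge0$. Hence at most $\tau|W'|$ of the edges meeting $W'$ lie outside $Y$. □

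The proof of (a) also shows that $|\mathcal D_t(L)|$ is the total load of its vertices. So, if $t$ is not an atom of $\mu_\lambda$,
$$\frac{|\mathcal D_t(L_i)|}{sM}\to\kappa(t):=\frac2\lambda\int_{[t,\infty)}x\,\mu_\lambda(dx)\quad\text{in probability and in }L^1. \tag{2}$$
For the rest of this section fix $1/\alpha<\tau<t<\varrho(\lambda)$, with $t$ not an atom and $c\kappa(t)>2-\alpha$.

Let $\theta=n^{-\min(\alpha,1-\alpha)/5}$. Chernoff and union bounds show that w.h.p. the following hold.

- **(P1)** All degrees of $G$ are $(1+o(1))np$, and any two vertices have at most $\theta^4np$ common neighbors.
- **(P2)** Every vertex set $X$ spans at most $3|X|(|X|p+\log n)$ edges of $G$.
- **(P3)** For each fixed $b>0$ and every $U$ with $|U|\ge bn$, all but $o(n)$ vertices have at least $|U|p/2$ neighbors in $U$.
- **(P4)** Every vertex $z$ has $\deg_{L_i}(z)\le\log n$ for all $i$, and $\sum_i\deg_{L_i}(z)\le2\lambda m$.

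Given a set $S$ with $|S|\le2np$, call a vertex *heavy* for $S$ if it has at least $\theta np$ neighbors in $S$. In a graph satisfying (P1), any $\lceil3/\theta\rceil$ heavy vertices would cover more than $2np$ elements of $S$. There are therefore fewer than this many, and
$$\sum_{y\ne y'\text{ heavy}}|N(y)\cap N(y')|=o(np). \tag{3}$$

The next lemma is the rigidity property. Its proof is in Appendix A.

**Lemma 2.4.** *There are constants $\delta>0$ and $D_0$ such that w.h.p. the following holds for every $i$. Let $K\subset L_i$ be $\tau$-dense, and let an injection $\sigma:V(K)\to[n]$ map all but at most one edge of $K$ into $G$. Put $W=\{u:\sigma(u)\ne u\}$. Then*

*(i) $|W|\le n^{1-\delta}$;*

*(ii) for every vertex $z$, the component of $z$ in $L_i[W\cup\{z\}]$ has at most $D_0$ vertices.*

Say that layer $i$ *supports* a pair $e\notin G$ if some injection maps one edge of a $\tau$-dense $K\subset L_i$ to $e$, and all other edges of $K$ into $G$.

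**Lemma 2.5.** *For a large enough constant $D_1$, w.h.p. no pair $e\notin G$ is supported by $D_1$ layers.*

*Proof.* Fix $e=uv$. A *certificate* in layer $i$ consists of a connected graph $H\subset L_i$ with $e\notin H$, an edge $f\in H$, a set $W\subset V(H)$, and an injection $\sigma$ on $V(H)$, such that:

- $\sigma$ fixes every vertex outside $W$;
- every $W'\subset W$ meets at least $\tau|W'|$ edges of $H$;
- $\sigma f=e$ and $\sigma(H-f)\subset G$.

On the event of Lemma 2.4, a supporting layer has a certificate of bounded size. Indeed, the edge $f$ sent to $e$ has a moved end. Let $W$ be the component of that end in the subgraph of $K$ induced by the moved vertices, so that $|W|\le D_0$. Let $H$ consist of $f$, the edges of $K[W]$, and, at each vertex of $W$, $\lceil\tau D_0\rceil$ of the edges of $K$ leaving $W$ (all of them if there are fewer).

Choose $\delta'>0$ with $\max(np^\tau,p,1/(np))\le n^{-\delta'}$. Let $J$ be a fixed graph of bounded size with $u,v\in V(J)$ and $e\notin J$. We claim that, given $J\subset G$, the expected number of bounded certificates in one layer is $O(sn^{-\delta'})$.

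Fix the isomorphism type of $(H,f,W)$, and let $h=|H|$. We place $\sigma H$ first and then $H$, with a factor $p$ for each newly required parent edge.

Order the vertices so that the ends of $f$ come first and each later vertex has an earlier neighbor. There are at most $h-1$ later vertices. In placing $\sigma H$, each contributes $O(1)$ if it lands in $V(J)$, and at most $np$ otherwise. Call the placement *generic* if $H$ is a tree and no later vertex lands in $V(J)$. Generic placements have total weight $O((np)^{h-1})$, and the others have total weight $O((np)^{h-2})$.

Now put $J'=J\cup\sigma(H-f)$. The vertices of $H$ outside $W$ are already placed. Sending exactly the subset $W'\subset W$ outside $V(J')$ has weight $O((np^\tau)^{|W'|})$. So placements with $H\not\subset J'$ have total weight $O(n^{-\delta'})$, and those with $H\subset J'$ have total weight $O(1)$.

The case $H\subset J'$ cannot follow a generic placement. To see this, note that the leaves of the tree $H$ lie outside $W$, since $\tau>1$, and so are fixed by $\sigma$. Take a path in $H$ through $f$, of length $k$, joining two leaves. The graph $J'$ is $J$ with one tree attached at $u$ and another at $v$. As $u$ and $v$ are not adjacent in $J$, the two leaves are at distance more than $k$ in $J'$.

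Multiplying by $s^h$ and using $nps=O(1)$ proves the claim. Apply it to $D_1$ distinct layers in turn, each time adding to $J$ the parent edges already used. The expected number of sequences of certificates is $O((msn^{-\delta'})^{D_1})=o(n^{-2})$ for large $D_1$. Now sum over $e$. □

**Lemma 2.6.** *For a large enough constant $D_1$, w.h.p. the following holds for every $S$ with $|S|\le2np$. At most $m/\sqrt{\log n}$ layers $L_i$ have a vertex that is not heavy for $S$ in $G$ but has at least $D_1$ neighbors in $S$ in $L_i$.*

*Proof.* Given $G$ and $S$, a layer has such a vertex with probability at most $n(\theta nps)^{D_1}\le1/n$. So the bound fails for $S$ with probability at most $2^mn^{-m/\sqrt{\log n}}$. There are $\exp(O(m))$ sets $S$. □

For the analysis, write $L_i=L_i^0\cup L_i^1$, where $L_i^0$ and $L_i^1$ are independent subsamples of $G$ with rates $s_0$ and $s_1$, and $(1-s_0)(1-s_1)=1-s$. Take $s_1/s$ to be a positive constant so small that $\lambda_0=\lim nps_0$ still satisfies $\varrho(\lambda_0)>t$. Put $U_i=V(\mathcal D_t(L_i^0))$.

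**Lemma 2.7.** *There are $\gamma,c_0>0$ such that w.h.p.*

*(a) every edge of $G$ lies in $\mathcal D_t(L_i)$ for at least $\gamma\log n$ values of $i$;*

*(b) every pair of vertices lies in $U_i$ for at least $c_0m$ values of $i$.*

*Proof.* Let $k=\lceil\log^2n\rceil$ and $q'=ps(1-s)^k$, so that $nq'\to\lambda$. Among $k$ layers, those containing a given pair form a given nonempty set $I$ with probability $ps^{|I|}(1-s)^{k-|I|}\ge q'^{|I|}$. Hence $k$ layers can be coupled to contain $k$ independent copies of $\mathcal G(n,q')$. For an increasing family of graphs $\mathcal A$, this gives
$$\mathbb E\big[\mathbb P[L_1\notin\mathcal A\mid G]^k\big]\le\mathbb P[\mathcal G(n,q')\notin\mathcal A]^k.$$
By Markov's inequality, for each fixed $\eta>0$, with probability at least $1-(1+\eta)^{-k}=1-n^{-\omega(1)}$,
$$\mathbb P[L_1\in\mathcal A\mid G]\ge\mathbb P[\mathcal G(n,q')\in\mathcal A]-\eta. \tag{4}$$

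For (a), apply (4) to each family $\mathcal A_e=\{L:e\in\mathcal D_t(L+e)\}$. It is increasing by Lemma 2.3(a), and its probability under $\mathcal G(n,q')$ tends to $\kappa(t)$ by symmetry, as in (2). So for a typical $G$, the count in (a) for every edge is binomial with mean at least $c(\kappa(t)-2\eta)\log n$. For small $\eta$ and $\gamma$, it falls below $\gamma\log n$ with probability $o(1/M)$, because $c\kappa(t)>2-\alpha$.

For (b), apply (4) at rate $s_0$ to the families $\{L:u,v\in V(\mathcal D_t(L))\}$. Their probabilities are at least $\mu_{\lambda_0}((t,\infty))^2-o(1)$. A Chernoff bound over the layers finishes the proof. □

**Far case:**

For each graph $\Gamma$ on $[n]$, let $\sigma_{i,\Gamma}$ be the lexicographically first embedding of $\mathcal D_t(L_i^0)$ in $\Gamma$, if there is one. It does not depend on $L_i^1$. Say that $\Gamma$ *fits* layer $i$ if $\sigma_{i,\Gamma}$ exists and there is a permutation $\phi$ with $\phi L_i\subset\Gamma$ for which the set
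$$\{u\in U_i:\phi(u)\ne\sigma_{i,\Gamma}(u)\}$$
has size at most $n^{1-\delta}$ and contains at most $D_0$ of the $L_i$-neighbors of any vertex.

Apply Lemma 2.4 to the replica, with $K=\phi_i\mathcal D_t(L_i^0)$ and the injection $\sigma_{i,\hat G}\phi_i^{-1}$. It shows that w.h.p. $\hat G$ fits every layer.

There are too many graphs $\Gamma$ for a direct union bound. The next lemma will reduce their number.

**Lemma 2.8.** *For every $\eta>0$ there is $r$ such that w.h.p. the following holds. If $|\Gamma|\le2M$ and $\Gamma$ fits every layer, then $r$ relabeled copies of $\Gamma$ cover all but $\eta M$ edges of $G$.*

*Proof.* We show that, for some $\beta>0$ and every $Y\subset G$ with $|Y|\ge\eta M$, some permutation maps at least $\beta M$ edges of $Y$ into $\Gamma$. Covering $G$ greedily then gives the lemma with $r=\lceil2/\beta\rceil$.

Condition on $G$ and all $L_i^0$, satisfying (P1) and Lemma 2.7(b). Put $h=c_0\eta Mms_1/3=\Theta(M\log n)$. The number of pairs $(i,e)$ with $e\in Y\cap L_i^1$ and $e\subset U_i$ is binomial with mean at least $3h$. There are at most $4^M$ sets $Y$, so w.h.p. this number is at least $2h$ for all of them. If $\Gamma$ fits every layer, then by (P4) all but $mn^{1-\delta}\log n=o(h)$ of these pairs satisfy $\sigma_{i,\Gamma}e\in\Gamma$.

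Now fix $\Gamma$ and $Y$ such that no permutation maps $\beta M$ edges of $Y$ into $\Gamma$. The number of the above pairs with $\sigma_{i,\Gamma}e\in\Gamma$ is binomial with mean at most $\beta Mms_1$. It reaches $h$ with probability at most $(3\mathrm e\beta/(c_0\eta))^h$, which is below $n^{-5M}$ for small $\beta$. There are at most $n^{4M}4^M$ choices of $(\Gamma,Y)$. □

Call $\Gamma$ *$\zeta$-far* if it satisfies (P1) and $|G\setminus\pi\Gamma|\ge\zeta M$ for every permutation $\pi$.

**Lemma 2.9.** *For every $\zeta>0$ there is $b>0$ with the following property. Condition on $G$ satisfying (P1) and (P3), and on $L_i^0$ with $|U_i|\ge c_0n/2$. Then any fixed $\zeta$-far graph $\Gamma$ fits layer $i$ with probability at most $\exp(-bn)$.*

*Proof.* We may assume that $\sigma_{i,\Gamma}$ exists, and rename the vertices of $\Gamma$ so that this map is the identity on $U_i$. Let $S_z=N_G(z)\cap U_i$. By (P3), all but $o(n)$ vertices have $|S_z|\ge c_0np/4$, and we consider only such vertices $z$.

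Let $b_y$ be the fraction of $S_z$ adjacent to $y$ in $\Gamma$, and let $y(z)$ maximize it. By (P1), $b_y\le2/3$ for $y\ne y(z)$. By (3), the $b_y$ of the heavy vertices sum to at most $2$.

Call a $D$-subset of $S_z$ *decisive* if no $y\ne y(z)$ is adjacent in $\Gamma$ to $D-D_0$ of its elements. For a large constant $D$, the fraction of $D$-subsets that are not decisive is at most
$$\binom D{D_0}\sum_{y\ne y(z)}b_y^{D-D_0}\le D^{D_0}\Big(2(2/3)^{D-D_0-1}+n(4\theta/c_0)^{D-D_0}\Big)\le\frac12.$$
If $L_i^1$ contains a star from $z$ to a decisive set, then every $\phi$ in the definition of fitting has $\phi(z)=y(z)$.

Suppose first that there are $\zeta n/100$ disjoint pairs $\{z,z'\}$ with $y(z)=y(z')$. An *obstruction* then consists of two disjoint decisive stars centered at the vertices of one of these pairs.

Otherwise $y(\cdot)$ agrees with a permutation outside $\zeta n/50+o(n)$ vertices. These meet at most $\zeta M/2$ edges of $G$. Since $\Gamma$ is $\zeta$-far, at least $\zeta M/2$ edges $zz'\in G$ have $y(z)y(z')\notin\Gamma$. An *obstruction* then consists of such an edge together with disjoint decisive stars at its ends.

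In both cases, an obstruction in $L_i^1$ prevents fitting. If obstructions have $k$ edges, there are $\Omega(n(np)^k)$ of them. For each $j\ge1$, an obstruction shares exactly $j$ edges with $O((np)^{k-j})$ obstructions. As $nps_1=\Theta(1)$, Proposition A.1 applies with $\mu=\Omega(n)$ and $\bar\Delta=O(\mu)$. □

**Lemma 2.10.** *W.h.p. $\min_\pi|G\setminus\pi\hat G|=o(M)$.*

*Proof.* Fix $\zeta>0$, and condition on typical $G$ and $L_i^0$. By Lemma 2.7(b), at least $c_0m/2$ layers have $|U_i|\ge c_0n/2$. So a fixed $\zeta$-far graph fits all layers with probability at most $\exp(-bc_0mn/2)\le n^{-4\eta M}$, for some constant $\eta>0$.

Take $r$ from Lemma 2.8 for this $\eta$. Let $\mathcal N(G)$ be the set of graphs covered, up to $\eta M$ edges, by $r$ relabeled copies of $G$. Then
$$|\mathcal N(G)|\le(n!\,4^M)^r\,n^{2\eta M}\le n^{3\eta M},$$
so w.h.p. no $\zeta$-far member of $\mathcal N(G)$ fits all layers.

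Lemma 2.8 gives $G\in\mathcal N(\hat G)$ w.h.p. By exchangeability, also $\hat G\in\mathcal N(G)$ w.h.p. Since w.h.p. $\hat G$ satisfies (P1) and fits all layers, $\min_\pi|G\setminus\pi\hat G|<\zeta M$ w.h.p. □

**Near case:**

The edges missing from the replica may be spread out, or concentrated at a few vertices. The next two lemmas treat these possibilities.

**Lemma 2.11.** *There is $\epsilon\in(0,1/10)$ such that w.h.p. the following holds. Let $B\subset[n]$, and let $Z_1$ be a set of at least $\max(1,|B|)$ edges of $G$ avoiding $B$. Let $Y$ consist of $Z_1$ and all edges of $G$ meeting $B$. Suppose that each vertex outside $B$ meets at most $2\epsilon np$ edges of $Y$. Then for some $e\in Z_1$, at least $\frac\gamma2\log n$ layers have a $\tau$-dense subgraph whose only edge in $Y$ is $e$.*

*Proof.* Condition on $G$ satisfying (P1), fix $(B,Z_1)$, and let $j=|Z_1|$. In a layer $L_i$, apply Lemma 2.3(b) to $K=\mathcal D_t(L_i)$ and $Y\cap K$. This gives a set $W$ and a $\tau$-dense graph $K^*=K-Y-W$. Call an edge $e\in Z_1\cap K$ *crowded* if it meets a component of $K[W\setminus B]$ that meets another edge of $Y\cap K$.

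If $e$ is not crowded, the required subgraph exists in this layer. When $e$ avoids $W$, take $K^*+e$. Otherwise $e$ meets one component $W'$ of $K[W\setminus B]$. Every edge of $K$ meeting $W'$ then lies inside $W'\cup V(K^*)$. Adding all these edges to $K^*$ gives a $\tau$-dense graph whose only edge in $Y$ is $e$.

To bound the number $N_i$ of crowded edges, consider a component $W'$ that meets one. Let $T$ consist of a spanning tree of $K[W']$ and all edges of $Y\cap K$ meeting $W'$. Then $T$ has $k\ge2$ edges in $Y$ and, by Lemma 2.3(b), $l\le k/(t-\tau)$ other edges. Different components give edge-disjoint graphs $T$.

Each $T$ can be explored breadth-first from an edge of $Z_1$, adding edges only at vertices outside $B$. So the number of possible $T\subset G$ with given $k$ and $l$ is at most $jC^{k+l}(2\epsilon np)^{k-1}(2np)^l$, for an absolute constant $C$. Let $\Lambda=\exp(2(c+5)/\gamma)$. Summing over edge-disjoint families,
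$$\mathbb E\Lambda^{N_i}\le\exp\Big(\sum_T\Lambda^ks^{k+l}\Big)\le\exp\Big(sj\sum_{k\ge2}(C'\Lambda)^k\epsilon^{k-1}\Big)\le\exp(sj).$$
Here $C'$ does not depend on $\epsilon$, and the last step holds for small $\epsilon$.

Hence $\sum_iN_i\ge\frac\gamma2j\log n$ with probability at most $n^{-5j}$. There are at most $n^{4j}$ pairs $(B,Z_1)$ for each $j$, so w.h.p. this happens for none. Then some $e\in Z_1$ is crowded in fewer than $\frac\gamma2\log n$ layers, and Lemma 2.7(a) finishes the proof. □

Fix this $\epsilon$. For $X\subset[n]$, put $U_i^X=V(\mathcal D_\tau(L_i-X))$. Given $c_1>0$, call $z\in X$ *normal* if the following holds for all disjoint $S_1,S_2\subset N_G(z)\setminus X$ of size at least $\epsilon np/10$: in at least $c_1m$ layers $L_i$, the vertex $z$ has at least $D_0+D_1$ neighbors in each of $S_1\cap U_i^X$ and $S_2\cap U_i^X$.

**Lemma 2.12.** *There is $c_1>0$ such that, for any sequence $x_n=o(n)$, w.h.p. every $X$ with $|X|\le x_n$ has at most $|X|/10$ vertices that are not normal.*

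*Proof.* Apply Lemma 2.3(b) to $\mathcal D_t(L_i^0)$ and its edges meeting $X$. With (P4), this gives $\sum_i|U_i\setminus U_i^X|=O(m|X|)$. So only $O(|X|)$ vertices lie in $U_i\setminus U_i^X$ for more than $c_0m/4$ values of $i$. By Lemma 2.7(b), there is a constant $C$ such that w.h.p. every $X$ has the following property:

($*$) There is a set $Q$ with $|Q|\le C|X|$ such that every pair of vertices outside $Q$ lies in $U_i^X$ for at least $c_0m/2$ values of $i$.

Now fix $X$, and condition on the parent and the layers restricted to pairs avoiding $X$. This determines the sets $U_i^X$ and whether ($*$) holds.Suppose that it does, and fix $Q$. The vertices of $X$ are then normal independently of each other. With probability $1-\exp(-\Omega(np))$, a vertex $z\in X$ has at most $2np$ neighbors outside $X$, of which at most $\epsilon np/20$ lie in $Q$. In that case every admissible pair $S_1,S_2$ satisfies
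$$\sum_i|S_1\cap U_i^X|\,|S_2\cap U_i^X|\ge\frac{c_0m}2\Big(\frac{\epsilon np}{20}\Big)^2.$$
So both factors are $\Omega(np)$ for $\Omega(m)$ layers. In each of these, independently, $z$ has the required neighbors with probability $\Omega(1)$. For small $c_1$, the pair $S_1,S_2$ therefore fails with probability $\exp(-\Omega(m))$.

There are at most $3^{2np}=\exp(o(m))$ pairs, so $z$ fails to be normal with probability $\exp(-\Omega(np))$. More than $|X|/10$ vertices fail with probability $\exp(-\Omega(|X|np))$, and the sum of this over all nonempty $X$ is $o(1)$. □

*Proof of Theorem 2.1.* Assume the conclusions of the preceding lemmas. Assume also that the replica satisfies (P1) and Lemmas 2.4–2.6. These properties are invariant under relabeling, so we may relabel the replica to maximize $|G\cap\hat G|$. Let $Z=G\setminus\hat G$. By Lemma 2.10, $|Z|=o(M)$. Suppose that $Z\ne\emptyset$.

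Let $B_0$ be the set of vertices meeting at least $\epsilon np$ edges of $Z$, so that $|B_0|=o(n)$. Starting from $B_0$, repeatedly add a vertex with at least $\epsilon np$ neighbors in $G$ in the current set. Call the final set $B$. By (P2), $|B|\le2|B_0|$. Let $Z_1$ be the set of edges of $Z$ avoiding $B$.

*Suppose $|Z_1|\ge|B|$.* Then $Z_1\ne\emptyset$, and Lemma 2.11 applies with $Y\supset Z$. It gives a pair $e\notin\hat G$ and, for at least $\frac\gamma2\log n$ layers, a $\tau$-dense $K\subset L_i$ with $e\in K$ and $K-e\subset\hat G$. The graph $\phi_iK$ and the injection $\phi_i^{-1}$ show that $\hat L_i$ supports $e$. This contradicts Lemma 2.5 for the replica.

*Suppose $|Z_1|<|B|$.* Let $X=B\cup V(Z_1)$. Then $0<|X|\le6|B_0|$ and $G-X\subset\hat G$. By (P2), only $o(|X|)$ vertices of $X$ have more than $\epsilon np/10$ neighbors in $X$. So Lemma 2.12 gives a normal $z\in B_0$ with at most $\epsilon np/10$ neighbors in $X$. Put $S=N_G(z)\setminus X$. We claim that
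$$|S\setminus N_{\hat G}(y)|<\epsilon np/2\quad\text{for some }y. \tag{5}$$

Assume not. By (3), after deleting $o(np)$ elements of $S$, the heavy vertices of $\hat G$ have disjoint neighborhoods in what remains. These neighborhoods, together with singletons, partition the remaining set. Take as $S_1$ one class of size at least $\epsilon np/10$ if there is one. Otherwise take a union of classes of total size between $\epsilon np/10$ and $\epsilon np/5$. Let $S_2$ be the union of the other classes. Both sets have size at least $\epsilon np/10$, and no heavy vertex has neighbors in both.

Since $\mathcal D_\tau(L_i-X)\subset\hat G$, Lemma 2.4 for the replica applies to its image under $\phi_i$ and the injection $\phi_i^{-1}$. Thus $\phi_i$ fixes all but at most $D_0$ of the $L_i$-neighbors of $z$ in $U_i^X$. As $z$ is normal, in at least $c_1m$ layers $\hat L_i$ the vertex $\phi_i(z)$ has at least $D_1$ neighbors in each of $S_1$ and $S_2$. That vertex is not heavy, which contradicts Lemma 2.6 for the replica. This proves (5).

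By (5), $|N_G(z)\setminus N_{\hat G}(y)|<\epsilon np$. Since $z\in B_0$, it follows that $y\ne z$. By (P1) for both graphs, each of $y$ and $z$ meets at most $2\epsilon np$ edges of $G\cap\hat G$. Exchanging the labels $y$ and $z$ in $\hat G$ destroys at most $4\epsilon np$ common edges and creates at least $(1-2\epsilon)np$. This contradicts the choice of labeling. Hence $Z=\emptyset$. □

## 3 Impossibility of Reconstruction

Let $X(H,G)$ be the number of permutations $\sigma$ with $\sigma H\subset G$. An observed layer has law
$$\mathbb P[H\mid G]=\frac{X(H,G)}{n!}\,s^{|H|}(1-s)^{|G|-|H|}.$$
For $e\in G$, let $r_{i,e}$ be the fraction of the embeddings of $G_i$ in $G$ that use $e$. Then
$$r_{i,e}=\mathbb P[e\in L_i\mid G,G_i],\qquad \mathbb E[r_{i,e}\mid G]=s,\qquad \frac{\mathbb P[G_i\mid G-e]}{\mathbb P[G_i\mid G]}=\frac{1-r_{i,e}}{1-s}. \tag{6}$$

We first show that a layer gives little evidence for the edges outside its dense part. This is analogous to the negative results of [7] and [11], and the proof uses the standard size-biasing argument for planted models.

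**Lemma 3.1.** *For fixed $0<t<1/\alpha$, we have $\mathbb E\sum_{e\in L_1\setminus\mathcal D_t(L_1)}r_{1,e}=o(n)$.*

*Proof.* Write $L=L_1$. W.h.p. $L$ has at most $\lambda n$ edges, maximum degree at most $\log n$, and only $o(n)$ vertex-disjoint cycles. Condition on such an $L$. The other pairs belong to $G$ independently with probability $p'=p(1-s)/(1-q)=n^{-\alpha+o(1)}$.

Let $U$ maximize $\alpha|L[U]|-|U|$, and call the maximum $\psi$. Let $N$ count the embeddings of $L$ in $G$ that fix $U$ pointwise. If only $L[U]$ were planted in $\mathcal G(n,p')$, this count would have mean $\bar N=(n-|U|)!\,p'^{\,|L|-|L[U]|}$. By symmetry, planting all of $L$ size-biases the count, so $\mathbb P[N\le\bar N/n]\le1/n$. Hence w.h.p.
$$X(L,G)\ge n^{n-\alpha|L|+\psi-o(n)}. \tag{7}$$

Fix $\eta>0$. Let $F\subset L$ have at least $\eta n$ edges outside $\mathcal D_t(L)$, and let it have $k$ components on $[n]$. At most $n^k(\log n)^n$ permutations satisfy $\sigma L\cap L=F$. The expected number of embeddings among them is at most
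$$n^{k-\alpha|L|+\alpha|F|+o(n)}. \tag{8}$$

Let $W$ be the union of the components of $F$ that contain cycles. Let $j_1$ count the edges in the tree components, and let $j_2=|F[W]\setminus\mathcal D_t(L)|$. Then $j_1+j_2\ge\eta n$ and $k=n-|W|-j_1+o(n)$. By Lemma 2.3(a), $j_2\le t|W\setminus V(\mathcal D_t(L))|$. Therefore
$$k+\alpha|F|\le n+\psi-(1-\alpha)j_1-(1/t-\alpha)j_2+o(n).$$

Sum (8) over the at most $2^{\lambda n}$ choices of $F$, and compare with (7). By Markov's inequality, w.h.p. only a vanishing fraction of the embeddings use $\eta n$ or more edges of $L\setminus\mathcal D_t(L)$. Since $\eta$ is arbitrary and $|L|/n$ is uniformly integrable, the lemma follows. □

*Proof of Theorem 1.3(ii).* We may take $m=\lfloor c\log n/s\rfloor$. Choose a non-atom $t<1/\alpha$ with $c\kappa(t)<2-\alpha$, and $\eta\in(0,1/2)$ with $2\eta c<\alpha$.

Say that layer $i$ *flags* $e$ if $e\in L_i$ and $r_{i,e}>\eta$. Let $a_e\le s$ be the probability of this given $G$. By (2) and Lemma 3.1, w.h.p. the average of $a_e$ over $e\in G$ is at most $(\kappa(t)+o(1))s$. Condition on such a $G$, with $|G|=(1+o(1))M$.

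By Jensen's inequality, the expected number of edges that are never flagged is
$$\sum_{e\in G}(1-a_e)^m\ge n^{2-\alpha-c\kappa(t)-o(1)}\to\infty.$$
A layer flags two given edges with probability at most $s^2$. So the probability that neither is ever flagged is at most $(1-a_e)^m(1-a_f)^m(1+2s^2)^m$. As $ms^2\to0$, Chebyshev's inequality shows that the number of unflagged edges is w.h.p. $1+o(1)$ times its mean.

Now condition on $e$ being unflagged. The layers remain independent, and the law of $r=r_{i,e}$ is reweighted by $(1-r\mathbf 1_{r>\eta})/(1-a_e)$. With $\xi=-\log(1-r)$, we have
$$\xi(1-r\mathbf 1_{r>\eta})\le(1+\eta)r,\qquad \xi^2(1-r\mathbf 1_{r>\eta})=O(r).$$
By (6), $\xi$ has conditional mean at most $(1+\eta+o(1))s$ and second moment $O(s)$. So its sum over the layers is at most $(1+2\eta)ms$ with conditional probability $1-o(1)$, uniformly in $e$. By Markov's inequality, w.h.p. some unflagged edge satisfies this bound.

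For that edge, (6) gives
$$\frac{\mathbb P[G-e\mid G_1,\dots,G_m]}{\mathbb P[G\mid G_1,\dots,G_m]}=\frac{1-p}p\prod_i\frac{1-r_{i,e}}{1-s}\ge n^{\alpha-2\eta c-o(1)}>1.$$
By Proposition A.3, w.h.p. every graph $G-e$ has $n!$ distinct relabelings. So w.h.p. the isomorphism class of $G$ does not have maximal posterior probability. The maximum a posteriori estimator is optimal, so every estimator fails w.h.p. □

For Theorem 1.4, we show that the law of a layer is almost determined by a short list of invariants of the parent. Lower bounds through low-degree invariants are familiar from orbit recovery [4]. The expansion below appears in [12], and the truncation over edge orbits follows [5, 17].

Assume $\lambda<\lambda_*$, and fix $t$ and $a$ with $\varrho(\lambda)<t<1/a<1/\alpha$. Let $\mathcal S$ be the set of graphs in which every subgraph on $v\ge\log^3n$ vertices has at most $tv$ edges. Let $H\sim\mathcal G(n,q)$ be independent of $G$.

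Fix $t'\in(\varrho(\lambda),t)$. The set $\mathcal A$ of graphs whose largest edge–vertex ratio is at most $t'$ has probability $1-o(1)$. A graph outside $\mathcal S$ has $\lfloor tv\rfloor+1$ edges on some $v\ge\log^3n$ vertices, and every member of $\mathcal A$ lacks at least $(t-t')v$ of them. Proposition A.2 therefore gives
$$\mathbb P[H\notin\mathcal S]\le\exp(-\Omega(\log^3n)). \tag{9}$$

Let $x_e$ and $y_e$ be the edge indicators of $G$ and $H$, normalized to have mean zero and variance one. For an isomorphism class $F$ of graphs without isolated vertices, with $N_F$ copies in $K_n$, put
$$x_F=N_F^{-1/2}\sum_{S\cong F}\prod_{e\in S}x_e,$$
and define $y_F$ in the same way. Both families are orthonormal.

**Lemma 3.2.** *With $b=n^{a-1}$, we have $\mathbb E\big[\mathbf 1_{H\in\mathcal S}\sum_Fb^{|F|}y_F^2\big]\le1+o(1)$.*

*Proof.* The sum equals $\mathbb E_\pi\prod_e(1+by_ey_{\pi e})$, where $\pi$ is a uniform permutation. For fixed $\pi$, the product splits into independent nonnegative factors, one for each orbit $O$ of $\pi$ on pairs.

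Such a factor has mean $1+b^{|O|}$. The event $O\subset H$ contributes $(q+b(1-q))^{|O|}$ to this mean, which lies between $b^{|O|}$ and $(2b)^{|O|}$. So the complementary event contributes at most $1$. If $H\in\mathcal S$, then the union of the orbits contained in $H$ is also in $\mathcal S$. The expectation in the lemma is thus at most
$$\sum_{S\in\mathcal S}(2b)^{|S|}\,\mathbb P[\pi S=S]=\sum_{F\in\mathcal S}(2b)^{|F|},$$
where the last sum runs over isomorphism classes.

By choosing a spanning tree first, we see that there are at most $(4\mathrm e)^vv^{j-v+1}$ connected classes with $v$ vertices and $j$ edges. In $\mathcal S$, either $v<\log^3n$ or $j\le tv$. Since $t>1$, the number of connected classes in $\mathcal S$ with $j$ edges is at most $(Cn^{1-1/t})^j$. Their total weight is at most $\sum_{j\ge1}(2Cn^{a-1/t})^j=o(1)$. Summing over multisets of components proves the lemma. □

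*Proof of Theorem 1.4.* Put $\bar s=s(1-p)/(1-q)\le s$. The density of an observed layer, given $G$, with respect to $\mathcal G(n,q)$ is
$$\mathbb E_\pi\prod_e\big(1+\sqrt{\bar s}\,x_ey_{\pi e}\big)=\sum_F\bar s^{|F|/2}x_Fy_F.$$
Let $k=\lfloor\log n/\log\log n\rfloor$, and let $R$ be the part of this sum with $|F|>k$. Integrating first over $G$ and then using Lemma 3.2,
$$\mathbb E[\mathbf 1_{H\in\mathcal S}R^2]\le2(s/b)^k=n^{-(a-\alpha+o(1))k}. \tag{10}$$

Let $\Sigma=(x_F)_{|F|\le k}$, and let $G'$ be a conditionally independent copy of $G$ given $\Sigma$. The two layer densities differ only through $R$. By (9), (10) and Cauchy–Schwarz, the expected total variation distance between the layer laws of $G$ and $G'$ is at most $n^{-(a-\alpha+o(1))k/2}$. Take $c<(a-\alpha)/2$. We may then replace all $m$ layers by layers of $G'$, changing probabilities by $o(1)$. After this replacement, $\hat G$ is conditionally independent of $G$ given $\Sigma$.

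The vector $\Sigma$ has at most $(2\mathrm ek)^k\le n^{1+o(1)}$ coordinates. Each is determined by $k+1$ integers in $[0,n^{2k}]$, namely the numbers of copies of $F$ having $0,1,\dots,k$ edges in $G$. So $\Sigma$ takes $\exp(o(M))$ values.

On the other hand, for fixed $\eta>0$ and any fixed $\Gamma$ with $O(M)$ edges,
$$\mathbb P\big[\max_\pi|G\cap\pi\Gamma|\ge\eta M\big]\le n!\,(O(p))^{\eta M}\le\exp(-M).$$
A union bound over the values of $\Sigma$, with the best $\Gamma$ for each, finishes the proof. □

### 3.1 Implications

At a sharp threshold, losing the labels multiplies the required number of layers by $1/\kappa$. Since $\mu_\lambda$ has mean $\lambda/2$, and a $t$-dense graph with $t>1$ has no leaves,
$$1-\frac2{\alpha\lambda}\le\kappa_-\le\kappa_+\le(1-\mathrm e^{-\lambda})^2. \tag{11}$$
So this factor exceeds one at every bounded degree, and tends to one as $\lambda\to\infty$.

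The factor stays bounded as $\lambda\downarrow\lambda_*$. Indeed, for $\lambda\le2\lambda_*$, the union bound in the proof of [5, Proposition 2.3] shows that w.h.p. every subgraph of ratio at least $1/\alpha$ has at least $b_\alpha n$ vertices, where $b_\alpha>0$ depends only on $\alpha$. Hence $\kappa_-\ge2b_\alpha/(\alpha\lambda)$ for $\lambda\in(\lambda_*,2\lambda_*]$. At $\lambda_*$, the cost of anonymity therefore jumps from a bounded factor to a superpolynomial one.

Theorem 1.3 also settles the case $nps\to\infty$, with $p$ as in (1) and $s<1$. Fix a large $\lambda$, and choose $r\to\infty$ and $s'$ with $(1-s')^r=1-s$ and $nps'\to\lambda$. For each observed edge, toss $r$ coins of bias $s'$, conditioned on at least one success. After fresh relabeling, this splits each layer into $r$ layers of rate $s'$, independent given the parent. By (11), exact reconstruction is possible if
$$m\log\frac1{1-s}\ge(2-\alpha+\eta)\log n$$
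for a fixed $\eta>0$. If the left side is at most $(2-\alpha-\eta)\log n$, it is impossible even with labels, because the number of unseen edges is conditionally binomial with diverging variance.

We have not determined the sharp constant when $1/\alpha$ is an atom of $\mu_\lambda$, or the behavior at $\lambda=\lambda_*$. We also make no claim that the estimator can be computed efficiently.

## A Appendix

We first state three known results used above.

**Proposition A.1** (Janson's inequality, [9], Chapter 2)**.** *Consider a random graph with independent edges and a family of edge sets. Let $\mu$ be the expected number of members present. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting members (equal ones included), of the probability that both are present. Then no member is present with probability at most $\exp(-\mu^2/\bar\Delta)$.*

**Proposition A.2** (Talagrand's inequality, [9], Chapter 2)**.** *Let $\mathcal A$ and $\mathcal B$ be events for a random graph with independent edges, and let $u>0$. Suppose that every graph in $\mathcal B$ has a nonempty set $S$ of edges such that every graph in $\mathcal A$ lacks at least $u\sqrt{|S|}$ of them. Then $\mathbb P[\mathcal A]\,\mathbb P[\mathcal B]\le\exp(-u^2/4)$.*

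**Proposition A.3** ([10])**.** *If $\min(p,1-p)\gg\log n/n$, then w.h.p. in $\mathcal G(n,p)$ every permutation $\pi\ne\mathrm{id}$ has a vertex $v$ with $|N(\pi v)\triangle\pi N(v)|\ge(2-o(1))np(1-p)$.*

It remains to prove the rigidity lemma. Part (i) is related to the truncated first moment arguments of [6, 7]. Since $m\le n$, it suffices to bound the failure probability for one layer $L$ by $o(1/n)$. Choose $a\in(1/\tau,\alpha)$ so that $\delta=(a\tau-1)/4<1/2$. For large $n$, we have $p\le n^{-a}$ and $n^aq\le1/2$.

*Proof of Lemma 2.4(i).* Fix a set $W$ of size $w$ and an injection $\sigma:W\to[n]$ without fixed points. Let $g(u)=1-1/k$ if $u\in W$ lies on a $k$-cycle of $\sigma$. Let $g(u)=1$ for other $u\in W$, and $g(u)=0$ for $u\notin W$. Then $r=\sum_ug(u)$ equals $w$ minus the number of cycles, so $r\ge w/2$. One image in each cycle is determined by the others, so there are at most $\binom nw2^wn^r$ choices of $(W,\sigma)$ for given $w$ and $r$.

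Extend $\sigma$ by the identity to $V=[n]\setminus(\sigma W\setminus W)$. Let $\mathcal P$ be the set of pairs in $V$ that meet $W$, so that $|\mathcal P|\le wn$. Define
$$\omega(f)=a\max_{u\in f}g(u),\qquad I_f=\mathbf 1\{f\in L,\ \sigma f\in G\},\qquad T=\sum_{f\in\mathcal P}\omega(f)I_f.$$
If $(W,\sigma)$ arises from a graph $K$ as in the lemma, then $V(K)\subset V$. Apply $\tau$-density to the sets $\{u:g(u)\ge x\}$ and integrate over $x\in(0,1]$. Allowing for the exceptional edge, we get $T\ge a\tau r-1$.

We bound $\mathbb En^T$ by expanding $\prod_f(1+n^{\omega(f)}I_f)$. A subset $A\subset\mathcal P$ splits into cycles and maximal paths under $f\mapsto\sigma f$, and
$$\mathbb E\prod_{f\in A}I_f=q^{|A|}p^{\#\text{paths}}.$$
Give a cycle the weight $\prod_fn^{\omega(f)}q$, and give a path this weight times $p$. Then $\log\mathbb En^T$ is at most the total weight of all paths and cycles in $\mathcal P$. There are three contributions.

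- Paths contribute at most $wn\sum_{j\ge1}(n^aq)^jp\le2wnq$.
- Consider a $j$-cycle of pairs for which $\sigma^j$ fixes both ends of each pair. It has $\omega\le a(1-1/j)$, and so has weight at most $q$. These cycles contribute at most $wnq$.
- In any other cycle, the two ends of each pair are antipodal on a cycle of $\sigma$. There are at most $w$ such pairs, so these cycles contribute at most $w$.

Thus $\mathbb En^T\le C^w$. By Markov's inequality, (i) fails with probability at most
$$\sum_{w>n^{1-\delta}}\ \sum_{w/2\le r\le w}\binom nw(2C)^wn^{1-4\delta r}\le\sum_{w>n^{1-\delta}}n^2\big(2\mathrm eCn^{-\delta}\big)^w=o(1/n).\qquad\square$$

*Proof of Lemma 2.4(ii).* Let $\eta=\delta/(3\tau+6)$. For $j\ge v$, the expected number of subgraphs of $L$ with $v$ vertices and $j$ edges is at most $C^j(v/n)^{j-v}$. So there is a constant $C_0$ such that, with probability $1-o(1/n)$, every subgraph on $v\le n^{1-\delta/2}$ vertices has at most $(1+\eta)v+C_0$ edges. We may also assume that (i) holds and that $L$ has maximum degree at most $\log n$.

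Suppose that a component $W_1$ as in (ii) has more than $D_0$ vertices. Put $W_0=W_1\cap W$ and $w=|W_0|$, so that $D_0\le w\le n^{1-\delta}$. Choose a set $H$ of $\lceil\tau w\rceil-1$ edges of $K$ that meet $W_0$ and are mapped into $G$. Every vertex of $H$ outside $W_0$ is fixed by $\sigma$.

Let $H^+$ be the union of $H$ and a spanning tree of $L[W_1]$. It is connected and has at most $(\tau+2)w$ vertices. Its cycle rank therefore satisfies
$$\nu:=|H^+|-|V(H^+)|+1\le\delta w/3+C_0+1.$$

Let $F$ be the set of edges of $H$ that $\sigma$ maps into $H^+$, and let $F[W_1]$ have $k\le w+1$ components on $W_1$. Then $|F[W_1]|\le w+1-k+\nu$. If $ux\in F$ with $x\notin W_1$, then $ux$ and $\sigma(u)x$ are distinct edges of $H^+$, so $x$ has degree at least two there. Since $\sum_{x\in V(H^+)\setminus W_1}(\deg_{H^+}(x)-1)\le\nu$, there are at most $2\nu$ such edges. Hence
$$|F|\le w+1-k+3\nu.$$

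We now take a union bound over configurations with these properties. There are at most $n(4n)^j$ connected graphs with $j$ edges in $K_n$. So, for given $w$, the expected number of choices of $H^+\subset L$, together with $z$, $W_0$, $H$ and $F$, is at most $nC^w$.

For each choice, there are at most $n^k(\log n)^w$ maps $\sigma|_{W_0}$ sending $F$ into $H^+$. Given only that $H^+\subset L$, the images of $H\setminus F$ all lie in $G$ with probability $p^{|H|-|F|}$. Finally,
$$k-a(|H|-|F|)\le(1-a\tau)w+2+3\nu\le-3\delta w+O(1).$$
So the probability that such a configuration exists is at most
$$n^{O(1)}\sum_{w\ge D_0}\big(Cn^{-3\delta}\log n\big)^w,$$
where the exponent $O(1)$ does not depend on $D_0$. This is $o(1/n)$ for large $D_0$. □
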